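# How Large Must the Leaves Be? A Threshold for Sequential Predictive Conformal Inference under Slowly Decaying Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPCI method of Xu and Xie builds prediction intervals from a quantile forest fitted to lagged residuals. Its analysis admits dependence that decays only logarithmically. We ask how large the leaves must be in that regime. Let $a(t)$ bound the strong mixing coefficients of stationary residuals, and put $A(T)=\sum_{t\le T}a(t)/t$.

For every mildly regular rate with $A(T)\to\infty$, we construct a process that defeats every forest with at most $e^{cA(T)}$ points per leaf. Its marginal coverage falls below any prescribed $\delta>0$ at infinitely many sample sizes $T$. Conversely, leaves with at least $k$ points give asymptotic conditional coverage when $\log k/A(T)\to\infty$. This holds for equal-tailed intervals and shrinking leaves of bounded aspect ratio, given a smooth conditional law and a lag density bounded above and below.

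Under these conditions, the nearest-neighbor version with $k=o(T)$ is valid for all strongly mixing residuals if and only if $k$ grows polynomially. Under covariance decay alone, as assumed by Xu and Xie, no leaf size $o(T)$ suffices.

## 1 Introduction

Prediction intervals for time series should widen and narrow with the state of the series. Sequential predictive conformal inference (SPCI; Xu & Xie, 2023) achieves this by localization. A forest finds past windows of residuals that resemble the current one, and the interval is read from the residuals that followed them.

The dependence assumption behind SPCI is unusually generous. It asks only that certain covariances decay, and one of the examples given is the rate $(\log t)^{-p}$. Xu and Xie verify their condition for $p\ge1$ and leave $0<p<1$ unresolved.

Such slow decay is harmless for an average over the whole sample. A leaf, however, holds a vanishing fraction of the sample, and its points may be strongly related even when typical points are nearly independent. We show that this effect has a critical scale. Our contributions are the following.

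- **Covariance decay is not enough.** For every leaf size $k_T=o(T)$, some process satisfying the distributional assumptions of Xu and Xie gives every such forest coverage below $\delta$ infinitely often (Theorem 1).

- **Mixing leaves an obstruction.** For regular rates with $A(T)\to\infty$, the same failure occurs under $\rho$-mixing at rate $a(t)$, for leaves of up to $e^{cA(T)}$ points (Theorem 2).

- **The obstruction is sharp in its exponent.** Under the regularity conditions of Sections 2 and 3, strong mixing and $\log k_T/A(T)\to\infty$ give conditional coverage (Theorem 3). For the rate $(\log t)^{-p}$ with $0<p<1$, the critical leaf size is $\exp\{(\log T)^{1-p+o(1)}\}$.

### 1.1 Literature review

For independent data, nearest-neighbor estimates are consistent once $k\to\infty$ and $k/T\to0$ (Stone, 1977). Meinshausen (2006) gives an analogue for quantile forests. Forests with bounded leaves are inconsistent (Chetverikov et al., 2026).

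For dependent data, results on local averaging usually assume a quantitative rate or an autoregressive model (Irle, 1997; Davis & Nielsen, 2020). Ergodicity alone is known to be insufficient for several estimation problems (Györfi et al., 1998; Adams & Nobel, 1998). Those counterexamples are built in stages, as ours is, but they do not attain a prescribed mixing rate.

Barber & Pananjady (2025) and Zhai et al. (2026) study split conformal prediction under dependence. Among the localized successors of SPCI, KOWCPI (Lee et al., 2024) assumes strong mixing at rate $t^{-2-\delta}$ and bounded joint densities at all lags. ResCP (Neglia et al., 2025) assumes strong mixing without a rate, a diverging effective sample size, and continuity of the law given the entire history. We show that the first two of these conditions do not suffice for forests or nearest neighbors. We make no claim about the softmax weights of ResCP.

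### 1.2 Connection with related works

The sum $A(T)$ is classical for $\rho$-mixing sequences, whose partial sums have variance $O(Te^{CA(T)})$ (Ibragimov, 1975; Peligrad, 1982; see Bradley, 2007). This is the closest precedent for our upper bound. No such variance bound holds under strong mixing, so we use the entropy of the empirical distribution instead. The argument combines the Hilbert embedding of Fuglede & Topsøe (2004) with a covariance inequality of Dehling & Philipp (1982).

The lower bound uses a Poisson system of null-recurrent renewal processes. This device is familiar from the theory of long-memory infinitely divisible processes (Rosiński & Samorodnitsky, 1996). To our knowledge, the leaf-size threshold is new in both directions.

## 2 Problem setup

Let $(e_t)_{t\in\mathbb Z}$ be the stationary residuals of a fixed point predictor. An interval for the response is a translate of an interval for $e_t$, so we work with residuals throughout. Fix the number of lags $w\ge1$ and write
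$$X_t=(e_{t-1},\dots,e_{t-w}),\qquad F(z\mid x)=\mathbb P(e_t\le z\mid X_t=x),\qquad U_t=F(e_t\mid X_t).$$

From the pairs $(X_t,e_t)$, $1\le t\le T$, we build an interval $\widehat C_T$ for $e_{T+1}$. It has *asymptotic conditional coverage* if
$$\mathbb P(e_{T+1}\in\widehat C_T\mid X_{T+1})\to1-\alpha\quad\text{in probability}.\tag{1}$$
Property (1) implies that marginal coverage tends to $1-\alpha$.

**Assumption R (regularity).** The residuals lie in $[0,1]$. Each $F(\cdot\mid x)$ is continuous and increases strictly from $0$ to $1$ on $[0,1]$. The map $x\mapsto F(z\mid x)$ is Lipschitz, uniformly in $z$. The law $\mu$ of $X_t$ has a density on $[0,1]^w$ bounded above and away from zero.

**Assumption D (covariance decay).** For some sequence $\tilde g(t)\to0$ and all $u,v$,
$$|\mathrm{Cov}(\mathbf 1\{U_0\le u\},\mathbf 1\{U_t\le v\})|\le\tilde g(t).$$

Assumption R contains Assumptions 3 and 4 of Xu and Xie. Assumption D implies the growth condition in their Assumption 1 by Cesàro averaging. In particular, that condition holds for $(\log t)^{-p}$ for every $p>0$. What remains to be decided is whether coverage follows.

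We compare the past $\sigma(e_s:s\le0)$ with the future $\sigma(e_s:s\ge t)$ in two ways. The strong mixing coefficient $\alpha_{\rm m}(t)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over past events $E$ and future events $E'$. The coefficient $\rho_{\rm m}(t)$ is the maximal correlation between the two $\sigma$-fields. One has $\alpha_{\rm m}\le\rho_{\rm m}$, and $\alpha_{\rm m}(t)\to0$ implies Assumption D.

A *rate* is a positive nonincreasing sequence $a(t)\to0$, and
$$A(T)=\sum_{t=1}^T\frac{a(t)}t.$$
A rate is *slow* if $A(T)\to\infty$ and $a(s)\le C_a\sqrt{t/s}\;a(t)$ for all $s\le t$. The rates $(\log(t+1))^{-p}$ with $0<p\le1$ are slow.

## 3 Algorithms

Each tree of a forest supplies a *leaf*, which is an axis-parallel box $R\subset[0,1]^w$ containing $X_{T+1}$. Its *size* is the number of training windows $X_1,\dots,X_T$ in it. The leaves may depend on all the data and on external randomness. Thus we place no restriction on splitting or resampling.

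Let $\widehat F_R$ be the empirical distribution function of $\{e_t:t\le T,\ X_t\in R\}$. Let $\widehat F$ be its average over the trees, and put $\widehat Q(p)=\inf\{z\in[0,1]:\widehat F(z)\ge p\}$. The SPCI interval is
$$\widehat C_T=[\widehat Q(\hat\beta),\ \widehat Q(1-\alpha+\hat\beta)],\qquad\hat\beta\in[0,\alpha].$$
Xu and Xie choose $\hat\beta$ to minimize the width. The *equal-tailed* version takes $\hat\beta=\alpha/2$.

Our upper bound needs some control of the shape of the leaves. A forest is *regular* if there are $\kappa<\infty$ and $s_T\to0$ such that, with probability tending to one, every leaf has longest side at most $s_T$ and at most $\kappa$ times its shortest side.

The *$k$-nearest-neighbor rule* uses a single leaf. This is the smallest closed sup-norm ball around $X_{T+1}$ holding at least $k$ training windows, intersected with $[0,1]^w$.

## 4 Theory

We give the lower bounds first and then the matching guarantee. All proofs are in Appendix A.

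### 4.1 Below the threshold

Call the sample *$k$-shielded* if the following holds. For every $t\le T$ with $e_t\ge e_{T+1}$, more than $k$ training windows lie strictly between $X_t$ and $X_{T+1}$ in every coordinate.

On this event, a leaf of size at most $k$ contains only residuals below $e_{T+1}$. So does the $k$-nearest-neighbor ball. Therefore
$$e_{T+1}>\widehat Q(1),\qquad\text{and}\qquad e_{T+1}\notin\widehat C_T\ \text{ for every }\alpha\text{ and }\hat\beta.\tag{2}$$

We produce shielding with short patterns of residuals that recur after independent waiting times distributed as $G$. Each recurrence carries a tiny perturbation. The perturbations are arranged so that the nearest earlier copies of the current window were all followed by slightly smaller residuals.

**Proposition 1.** Let $G$ be a positive integer random variable with $\mathbb EG=\infty$. Let $k_T\ge1$ be integers with
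$$\liminf_{T\to\infty}\ k_T\,\frac{\mathbb E\min(G,T)}T=0.\tag{3}$$
For every $w\ge1$ and $\delta>0$, there is a stationary process with the following properties.

1. Any $w+1$ consecutive residuals are independent and uniform on $[0,1]$. Hence Assumption R holds with $F(z\mid x)=z$.
2. Assumption D holds.
3. For infinitely many $T$, the sample is $k_T$-shielded with probability at least $1-\delta$.

**Theorem 1 (Covariance decay supports no sublinear leaf size).** Let $w\ge1$, $\delta>0$ and $1\le k_T=o(T)$. There is a stationary process satisfying Assumptions R and D on which
$$\liminf_{T\to\infty}\mathbb P(e_{T+1}\in\widehat C_T)\le\delta\tag{4}$$
for every forest with leaves of size at most $k_T$, and for the $k_T$-nearest-neighbor rule.

With heavier waiting times, the same process mixes.

**Lemma 1.** Let $a$ be a slow rate. For a sufficiently small $c_0=c_0(a)>0$, define $G$ by
$$\mathbb P(G=t\mid G\ge t)=c_0\,a(t)/t.$$
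Then $\mathbb EG=\infty$ and $\mathbb E\min(G,T)\le CTe^{-c_0A(T)}$. The process constructed from $G$ in Proposition 1 satisfies $\rho_{\rm m}(t)\le a(t)$ for all large $t$.

**Theorem 2 (Lower bound under mixing).** For every slow rate $a$, there is $c>0$ with the following property. Let $w\ge1$ and $\delta>0$, and suppose that $\log k_T\le cA(T)$ for infinitely many $T$. Then some stationary process satisfies Assumptions R and D, has $\rho_{\rm m}(t)\le a(t)$ for all large $t$, and obeys (4) for all the methods in Theorem 1.

### 4.2 Above the threshold

The upper bound rests on an estimate for empirical distributions on large alphabets.

**Proposition 2.** Let $(Z_t)$ be stationary on an alphabet of size $S$, with strong mixing coefficients $\alpha_{\rm m}$. Suppose its marginal law $P$ gives each symbol mass at most $B/S$. For $n\ge16S$, the empirical law $\widehat P_n$ of $Z_1,\dots,Z_n$ satisfies
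$$\big(\mathbb E\|\widehat P_n-P\|_1\big)^2\le C\,\frac{1+\log B+\sum_{t\le n}\alpha_{\rm m}(t)/t}{\log(n/S)},$$
where $C$ is an absolute constant.

**Theorem 3 (Conditional coverage).** Suppose Assumption R holds and $\alpha_{\rm m}(t)\le a(t)$ for all large $t$, where $a$ is any rate. Let $k_T=o(T)$ satisfy
$$\frac{\log k_T}{A(T)}\to\infty.$$
Then the equal-tailed interval satisfies (1) for every regular forest with leaves of size at least $k_T$. The $k_T$-nearest-neighbor rule is such a forest. When $w=1$, so is every forest with leaf sizes between $k_T$ and some $k_T'=o(T)$.

The conclusion also holds for the width-minimizing interval, provided the population width has a unique minimizer $\beta^*(x)\in[0,\alpha]$ for $\mu$-almost every $x$.

**Corollary 1.** Consider the equal-tailed $k_T$-nearest-neighbor rule with $k_T=o(T)$, and stationary processes satisfying Assumption R.

1. Property (1) holds for every strongly mixing such process if and only if
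$$\liminf_{T\to\infty}\frac{\log k_T}{\log T}>0.$$
2. Let $0<p,q<1$ and $k_T=\lceil\exp\{(\log T)^q\}\rceil$. If $q>1-p$, then (1) holds whenever $\alpha_{\rm m}(t)=O((\log t)^{-p})$. If $q<1-p$, then for every $\delta>0$ some process with this mixing rate obeys (4).

### 4.3 Implications of results

*The weight assumption cannot be relaxed.* Xu and Xie also assume that every forest weight is $O(1/T)$, so Theorem 1 does not contradict their statement as written. Their proof, however, also needs the weights to concentrate near the query point, and the two requirements conflict. With weights at most $K/T$, a ball $V$ receives expected weight at most $K\mu(V)$, which vanishes with its radius. The natural repair is to allow leaves of size $o(T)$. Theorem 1 rules out every such repair under covariance decay alone.

*Localization can destroy validity.* In our examples, Assumption D and Chebyshev's inequality make the global empirical distribution converge. The equal-tailed EnbPI interval (Xu & Xie, 2021) therefore converges to $[\alpha/2,1-\alpha/2]$ and satisfies (1). Replacing its quantiles by local ones lowers coverage from $1-\alpha$ to at most $\delta$ along a subsequence.

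*Polynomial leaves need no mixing rate.* Every rate has $A(T)=o(\log T)$. Regular forests with leaves of size at least $T^\varepsilon$ are therefore valid under Assumption R, however slowly the process mixes. No condition on joint densities at distant lags is needed.

## 5 Conclusions

For slow mixing rates, the logarithm of the critical leaf size is governed by $\sum_{t\le T}a(t)/t$. Below a constant multiple of this sum, one process defeats every forest. Well above it, regular forests are conditionally valid.

Three questions remain open. We have not settled the case where $\log k_T$ is a large constant multiple of $A(T)$. Our examples fail along a subsequence of sample sizes, and we do not know whether they can be made to fail at all large sizes. Finally, for $w\ge2$ the upper bound does not cover leaves of unbounded aspect ratio.

## Appendix A. Proofs

### A.1 The construction

The parameters are integers $m>w$ and $b\ge3$, an intensity $\lambda>0$, and sample sizes $T_1<T_2<\cdots$. They are chosen in Section A.2. Put $q_n=T_n^2$ and $L_n=b^{wm}q_n$.

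**Words.** A *digit* is a vector in $\{1,\dots,b\}^w$, with entries indexed modulo $w$. For each $r\in\{0,\dots,m\}$, fix a total order $\prec_r$ on digits that compares entry $r\bmod w$ first.

For each stage $n\ge1$ and each $i\in\mathbb Z$, draw independent uniform digits $d^n_{i,1},\dots,d^n_{i,m}$. Define a *clock* $c^n_i=(i+\Phi_n)\bmod q_n$, with independent uniform phases $\Phi_n$. Let $D_n(i,r)\in\{0,\dots,L_n-1\}$ be the lexicographic rank of the string
$$(d^n_{i,1},\dots,d^n_{i,m-r},\,c^n_i),$$
where digits are compared by $\prec_r$. With independent uniform shifts $\xi_0,\dots,\xi_m$ on $[0,1)$, define the word $v_i$ by
$$v_i(r)=\xi_r+\sum_{n\ge1}\eta_nD_n(i,r)\pmod 1,\qquad 0\le r\le m.$$

The weights $\eta_n>0$ decrease so fast that
$$\sum_{l>n}\eta_lL_l<\eta_n,\qquad\sum_{l\ge n}\eta_lL_l<T_n^{-2}.$$
The sums $\sum_n\eta_nD_n(i,r)$ then lie in $[0,1)$ and are ordered lexicographically, stage by stage. Two sums that agree before stage $n$ differ by less than $T_n^{-2}$. The sequence $(v_i)$ is stationary.

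**Particles.** Take a two-sided renewal process with gaps distributed as $G$, whose visit number $0$ occurs at time $0$. Independently of the gaps, mark visit $i$ with the word $v_i$ and an independent uniform *priority*. Let $\Lambda$ be the shift-invariant $\sigma$-finite measure on marked visit sets whose restriction to $\{0\text{ is a visit}\}$ is this law.

The *cloud* is a Poisson process with intensity $\lambda\Lambda$, and its points are called particles. Each time receives a Poisson$(\lambda)$ number of visits. The expected number of particles visiting both $0$ and $t$ is $\lambda u(t)$, where $u$ is the renewal sequence of $G$. Since $\mathbb EG=\infty$, the renewal theorem gives $u(t)\to0$.

**Residuals.** Independently, cut $\mathbb Z$ into blocks by a stationary renewal process with equally likely lengths $m$ and $m+1$. The *offset* of a time is its distance from the start of its block. The offsets form an irreducible aperiodic finite Markov chain.

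Among the visits at the start of a block, the one with lowest priority is *displayed*. This means that the residual at offset $r$ of the block is entry $r$ of that visit's word. If there is no visit, the block is filled with fresh independent uniform variables. The resulting process $(e_t)$ is stationary.

### A.2 Proof of Proposition 1

**Parts 1 and 2.** Any $w+1$ consecutive times have distinct offsets. Their residuals therefore involve distinct independent uniform shifts or fresh variables. This proves part 1 and gives $U_t=e_t$.

Condition on everything except the shifts and the fresh variables. Then $e_0$ and $e_t$ are uniform. They are also independent, unless they come from the same particle at the same offset. That event has probability at most $\lambda u(t)$, so Assumption D holds with $\tilde g=\lambda u$.

**Choice of $T_n$.** Add a tagged particle to an independent cloud, and condition on its visit times. Each of its visits is displayed with the same probability $p_0>0$. The covariance of two such events tends to zero with their distance in time. Indeed, the offset chain mixes, and the numbers of competing visits share only a Poisson component of mean $\lambda u(t)$.

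Suppose $T_1,\dots,T_{n-1}$ are chosen, and put $\bar q=\prod_{l<n}q_l$. The visits $-\bar q,-2\bar q,\dots$ have the same clocks as visit $0$ at all stages before $n$. Each independently carries any prescribed digits at stages $1,\dots,n$ with probability at least $b^{-wmn}$.

By Chebyshev's inequality, there is therefore an integer $N_n$ with the following property. For every $k\ge1$ and every such prescription, with probability at least $1-1/n$, more than $k$ of the first $N_nk$ of these visits match the prescription and are displayed.

By Markov's inequality, these $N_nk$ visits all occur within time $T/2$ of visit $0$, except with probability
$$2N_nk\bar q\;\frac{\mathbb E\min(G,T)}T.$$
Using (3), choose $T_n>T_{n-1}$ so that this is at most $1/n$ for $T=T_n$ and $k=k_{T_n}$.

**Four likely events.** Let $T=T_n$ and $k=k_T$, with $n$ large. Fix $r\in\{w,\dots,m-1\}$ and put $s=m-r$. Place visit $0$ of the tagged particle at time $T+1-r$.

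Call an earlier visit a *twin* if it agrees with visit $0$ in all digits and clocks before stage $n$, and in the first $s$ digits of stage $n$. Consider the following events.

- **(a)** All entries of $d^n_{0,s+1}$ lie in $\{2,\dots,b-1\}$.
- **(b)** For each $\sigma\in\{-1,1\}^w$, more than $k$ twins with $d^n_{i,s+1}=d^n_{0,s+1}+\sigma$ are displayed at times in $[1,T-r]$.
- **(c)** $c^n_0\ge T$.
- **(d)** For $0\le l\le w$, the value $v_0(r-l)$ is farther than $T^{-2}$ from $0$ and from $1$. It is also farther than $T^{-2}$ from every $e_t$, $1-w\le t\le T$, that is not produced by the tagged particle at offset $r-l$.

Event (a) fails with probability at most $2w/b$. Given (a), event (b) fails with probability $O(1/n)$ by the choice of $T_n$. Event (c) fails with probability $1/T$. Event (d) fails with probability $O(1/T)$, because $\xi_{r-l}$ is uniform and independent of the residuals concerned.

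**These events imply shielding.** Suppose (a)–(d) hold and visit $0$ is displayed. Then
$$e_{T+1}=v_0(r),\qquad X_{T+1}=(v_0(r-1),\dots,v_0(r-w)).$$
At each stage, the string for offset $r$ lists $s$ digits before its clock. The strings for the window coordinates list at least $s+1$.

Call a training pair *harmless* if it sits at offset $r$ of a visit of the tagged particle that agrees with visit $0$ in two respects:

- the first $s$ digits of every stage up to $n$;
- the clocks of every stage before $n$.

Such a visit has index in $[-T,-1]$, so by (c) its stage-$n$ clock is smaller than $c^n_0$. Its string for offset $r$ first differs from that of visit $0$ at this clock. Event (d) excludes wrapping modulo one. Hence its residual is strictly below $e_{T+1}$.

Now take a training pair $(X_t,e_t)$ that is not harmless. We claim that, in every coordinate, $X_t$ lies strictly outside the interval spanned by $X_{T+1}$ and the windows of the twins. There are two cases.

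- The pair sits at offset $r$ of the tagged particle. Then in every window coordinate, its string differs from that of visit $0$ before digit $s+1$ of stage $n$. All twins agree with visit $0$ up to that position. The claim follows from the lexicographic order and (d).
- The pair sits elsewhere. Blocks have length at least $m>r$, so for no $l\in\{1,\dots,w\}$ is $e_{t-l}$ produced by the tagged particle at offset $r-l$. The claim follows from (d), since twins lie within $T^{-2}$ of $X_{T+1}$.

The offsets $r-1,\dots,r-w$ are distinct modulo $w$. By the definition of the orders on digits, the $2^w$ groups of twins in (b) lie in the $2^w$ distinct open orthants around $X_{T+1}$. The group in the orthant of $X_t$ lies strictly between $X_t$ and $X_{T+1}$ in every coordinate. Thus the sample is $k$-shielded.

**Conclusion.** The offset of $T+1$ lies outside $\{w,\dots,m-1\}$ with probability at most $(w+1)/m$. Its block displays no visit with probability $e^{-\lambda}$.

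For each remaining offset $r$, apply the Mecke formula (Last & Penrose, 2017, Chapter 4). The expected number of particles visiting $T+1-r$ for which one of (a)–(d) fails is $\lambda$ times the failure probability for the tagged particle. Shielding therefore fails with probability at most
$$\frac{w+1}m+e^{-\lambda}+m\lambda\Big(\frac{2w}b+o(1)\Big).$$
Choose $m$ and $\lambda$ large, and then $b$ large. The bound is below $\delta$ for all large $n$. ∎

### A.3 Proof of Theorem 1

Choose $t_1\ge4$ and $t_{j+1}\ge2t_j$ such that $j\,k_{t_j}/t_j\to0$. Let $\mathbb P(G=t_j)=1/t_j$, and put the remaining mass at $1$. Then $\mathbb EG=\infty$ and $\mathbb E\min(G,t_j)\le j+2$, so (3) holds. Proposition 1 and (2) give the result. ∎

### A.4 Proofs of Lemma 1 and Theorem 2

Write $\varepsilon=c_0a$, with $c_0$ small enough that $\varepsilon\le1/8$. Constants $C$ in this section depend only on $C_a$.

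**Step 1: the gap law.** Put
$$\bar G(t)=\mathbb P(G\ge t)=\prod_{s<t}\Big(1-\frac{\varepsilon(s)}s\Big).$$
Then $\bar G(T)\le Ce^{-c_0A(T)}\to0$, so $G$ is finite. Moreover,
$$\bar G(t)\le C(R/t)^{1/4}\,\bar G(R)\qquad(t\le R).$$
This gives $\mathbb EG=\infty$ and $\mathbb E\min(G,T)\le CT\bar G(T)$, which are the first two claims.

The gaps preceding the first gap longer than $R$ have expected total length
$$\frac{\mathbb E[G;\,G\le R]}{\mathbb P(G>R)}=\frac{\sum_{t\le R}\varepsilon(t)\bar G(t)}{\bar G(R+1)}\le C\varepsilon(R)\sum_{t\le R}(R/t)^{3/4}\le CR\,\varepsilon(R).\tag{5}$$

**Step 2: one particle.** Fix a separation $t\ge1$. The *past* of a particle consists of its marked visits at times at most $0$. Its *future* consists of those at times at least $t$. Let $1-I$ be the time of its last past visit, and $t-1+J$ the time of its first future visit.

We claim that for every integer $R\ge t$,
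$$\Lambda\big(\text{a visit in }[R,2R)\mid\text{past}\big)\le C\varepsilon(t)\min(1,R/I).\tag{6}$$
Let $V$ be the first positive visit time. Given the past, its hazard at time $v$ is $\varepsilon(v+I-1)/(v+I-1)$. Hence $V\in[R/2,2R)$ with probability at most $C\varepsilon(R)$.

Suppose instead that $V<R/2$ and $[R,2R)$ is visited. Then the gaps after $V$ that precede the first gap longer than $2R$ total at least $R/2$. By (5) and Markov's inequality, this has probability at most $C\varepsilon(R)$.

Finally, if $I\ge R$, then $V<2R$ has probability at most $2R\varepsilon(I)/I$. These three bounds prove (6).

Put $\pi(j)=(t-1+j)^{-1/2}$. Summing (6) over $R=2^lt$ gives
$$\mathbb E_\Lambda[\pi(J)\mid\text{past}]\le C\varepsilon(t)\sum_{l\ge0}\frac{\min(1,2^lt/I)}{\sqrt{2^lt}}\le\gamma\,\pi(I),\qquad\gamma:=C'\varepsilon(t).$$
The visit times are reversible and independent of the marks. Therefore $\mathbb E_\Lambda[\pi(I)\mid\text{future}]\le\gamma\,\pi(J)$ as well.

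Let $f$ depend on the pasts of $j$ particles and $g$ on their futures. The Cauchy–Schwarz inequality gives
$$\Big|\int fg\,d\Lambda^j\Big|\le\Big(\int f^2\prod_{i\le j}\frac{\pi(J_i)}{\pi(I_i)}\,d\Lambda^j\Big)^{1/2}\Big(\int g^2\prod_{i\le j}\frac{\pi(I_i)}{\pi(J_i)}\,d\Lambda^j\Big)^{1/2}\le\gamma^j\|f\|_2\|g\|_2.\tag{7}$$

**Step 3: the cloud.** Square-integrable functionals $H,H'$ of a Poisson process satisfy the Fock space identity (Last & Penrose, 2017, Chapter 18):
$$\mathrm{Cov}(H,H')=\sum_{j\ge1}\frac1{j!}\big\langle\mathbb E\nabla^jH,\ \mathbb E\nabla^jH'\big\rangle_{L^2((\lambda\Lambda)^j)}.$$
Here $\nabla^j$ is the iterated difference obtained by adding $j$ particles.

If $H$ depends only on the past of the cloud, then $\mathbb E\nabla^jH$ depends only on the pasts of the added particles. The same holds for futures. Apply (7) to each term and then Cauchy–Schwarz to the sum. When $\gamma\le1$, the maximal correlation between the past and future of the cloud is at most $\gamma$.

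**Step 4: the residuals.** The residual $e_t$ is determined by its offset, a fresh variable at time $t$, and the visits during $[t-m,t]$. For independent pairs of $\sigma$-fields, the maximal correlation of the joins is the largest of the individual maximal correlations. This is the Csáki–Fischer theorem (Bradley, 2007, Chapter 6).

The offset chain mixes exponentially fast, while $a(t)\ge a(1)/(C_a\sqrt t)$. So for all large $t$,
$$\rho_{\rm m}(t)\le C'\varepsilon(t-m)\le2C'C_ac_0\,a(t).$$
Taking $c_0$ small proves Lemma 1.

For Theorem 2, take $c=c_0/2$. Along the sample sizes with $\log k_T\le cA(T)$, the expression in (3) is at most $Ce^{-c_0A(T)/2}$, which tends to zero. Apply Proposition 1, Lemma 1 and (2). ∎

### A.5 Proof of Proposition 2

Let $H$ denote Shannon entropy in nats, and put
$$\mathrm{JS}(p,q)=H\Big(\frac{p+q}2\Big)-\frac{H(p)+H(q)}2.$$
We use two published facts.

- There is a map $\phi$ into a Hilbert space with $\mathrm{JS}(p,q)=\|\phi(p)-\phi(q)\|^2$ (Fuglede & Topsøe, 2004). Since $\mathrm{JS}\le\log2$, a translation makes $\|\phi\|\le1$.
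- Let $V,W$ be Hilbert-valued random variables of norm at most one, whose $\sigma$-fields have strong mixing coefficient $\alpha_0$. Then $|\mathbb E\langle V,W\rangle-\langle\mathbb EV,\mathbb EW\rangle|\le C\alpha_0$ for an absolute constant $C$ (Dehling & Philipp, 1982).

We also use the standard inequalities
$$\tfrac18\|p-q\|_1^2\le\mathrm{JS}(p,q)\le\|p-q\|_1,\qquad\log2-\mathrm{JS}(p,q)\le\sum_z\sqrt{p_zq_z}\le\sqrt{q(\operatorname{supp}p)}.\tag{8}$$
The first is Pinsker's inequality. The bound on $\log2-\mathrm{JS}$ holds because the binary entropy of $x$ is at most $2\sqrt{x(1-x)}$.

**Entropy gained by doubling.** Put $H_j=\mathbb EH(\widehat P_{2^j})$, so that $H_0=0$ and $H_j\le\log S$. Let $\widehat P$ and $\widehat P'$ be the empirical laws of two adjacent blocks of length $2^j$. By stationarity,
$$H_{j+1}-H_j=\mathbb E\,\mathrm{JS}(\widehat P,\widehat P').$$
Let $\widehat P^*$ be an independent copy of $\widehat P$, and put $d_j=\mathbb E\,\mathrm{JS}(\widehat P,\widehat P^*)$.

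Shift the second block forward by $g_j=\lceil2^{j/2}\rceil$, and call its empirical law $\widehat P''$. Then $\|\widehat P'-\widehat P''\|_1\le4\cdot2^{-j/2}$. Since $\sqrt{\mathrm{JS}}$ is a bounded metric, the shift changes $\mathrm{JS}(\widehat P,\cdot)$ by at most $C2^{-j/4}$.

Now expand $\|\phi(\widehat P)-\phi(\widehat P'')\|^2$ and apply the covariance inequality. This gives
$$H_{j+1}-H_j\ge d_j-C\alpha_{\rm m}(g_j)-C2^{-j/4}.$$
Write $A_n=\sum_{t\le n}\alpha_{\rm m}(t)/t$ and $j_1=\lfloor\log_2\sqrt{nS}\rfloor$. Summing over $j$ and using the monotonicity of $\alpha_{\rm m}$, we obtain
$$\sum_{j<j_1}d_j\le\log S+C(1+A_n).\tag{9}$$

**Short blocks use nearly all the available entropy.** We may assume $B\le S$. The support of $\widehat P$ has at most $2^j$ symbols. So (8) and Jensen's inequality give
$$d_j\ge\log2-\sqrt{2^jB/S}.$$
With $j_0=\lfloor\log_2(S/B)\rfloor$, it follows that $\sum_{j<j_0}d_j\ge\log(S/B)-C$. Subtracting this from (9) leaves
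$$\sum_{j_0\le j<j_1}d_j\le C(1+\log B+A_n).$$

**Long blocks.** The last sum has at least $\frac14\log_2(n/S)$ terms. Hence some $j<j_1$ satisfies
$$d_j\le C\,\frac{1+\log B+A_n}{\log(n/S)}.$$
Put $\Delta_l=\mathbb E\|\widehat P_l-P\|_1$. By (8) and Jensen's inequality, $\Delta_{2^j}^2\le8d_j$. Cutting $\{1,\dots,n\}$ into blocks of length $2^j$ and a remainder gives $\Delta_n\le\Delta_{2^j}+2\sqrt{S/n}$. The proposition follows. ∎

### A.6 Proof of Theorem 3

Write $k=k_T$, and note that $k\to\infty$. Fix a large integer $M$. Constants $c,C$ depend only on $w$, $\kappa$ and the density bounds.

**Step 1: a histogram.** Partition $[0,1]^w$ into cubic cells of side
$$h=\frac1{\lceil M(T/k)^{1/w}\rceil}.$$
Partition $[0,1]$ into $M$ equal bins. Let $Z_t$ record the cell of $X_t$ and the bin of $U_t$.

The variable $U_t$ is uniform and independent of $X_t$. So each of the $S=Mh^{-w}$ symbols has probability at most $C/S$. For $t>w$, the mixing coefficient of $(Z_t)$ is at most $\alpha_{\rm m}(t-w)$.

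Cover the times $1,\dots,2T$ by $2M$ consecutive blocks of length $n=\lceil T/M\rceil$. For a union $V$ of cells, let $\mathcal E(V)$ be the sum of $|\text{count}-\text{expected count}|$ over all blocks, all bins and all cells in $V$. For fixed $M$ we have $\log(n/S)=\log k-O(1)$. Proposition 2 therefore gives
$$\mathbb E\,\mathcal E([0,1]^w)=o(T).\tag{10}$$

**Step 2: all boxes around the test window.** Call a cell *bad* if it lies in some cube $V$, made of cells, with $\mathcal E(V)>T\,\mathrm{vol}(V)/M$. By the Vitali covering lemma, the bad cells have total volume at most $3^wM\,\mathcal E([0,1]^w)/T$.

The number of $t\le2T$ with $X_t$ in a bad cell is at most $CT$ times this volume, plus $\mathcal E([0,1]^w)$. By (10), its expectation is $o(T)$.

Let $t\in(T,2T]$ be such that the cell of $X_t$ is not bad. For a box $R\ni X_t$ with longest side $s$, define
$$N_t(R,u)=\#\{i:\ t-T\le i<t,\ X_i\in R,\ U_i\le u\}.$$
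The cells meeting $R$ lie in a cube $V$ of cells with side at most $s+2h$. This cube satisfies $\mathcal E(V)\le CT(s+h)^w/M$.

Approximate $R$ from inside and outside by cells, $[0,u]$ by bins, and $[t-T,t)$ by blocks. For all such $R$ and all $u\in[0,1]$, this yields
$$|N_t(R,u)-Tu\,\mu(R)|\le CT(s+h)^w\Big(\frac1M+\frac h{s+h}\Big).\tag{11}$$
By stationarity, the probability that (11) fails for some $R$ and $u$ does not depend on $t$. Averaging over $t\in(T,2T]$ shows that it is $o(1)$. We now take $t=T+1$ and drop the subscript.

**Step 3: the leaves.** Let $R$ have aspect ratio at most $\kappa$ and size at least $k$. By (11), $k\le CT(s+h)^w$. Since $Th^w\le k/M^w$, we get $h/(s+h)\le C/M$. Also $\mu(R)\ge cs^w$. For large $M$, (11) then gives
$$\sup_u\Big|\frac{N(R,u)}{N(R,1)}-u\Big|\le\frac CM.$$

The events $\{e_i\le z\}$ and $\{U_i\le F(z\mid X_i)\}$ coincide. Within a leaf of a regular forest, the Lipschitz condition gives $\sup_z|F(z\mid X_i)-F(z\mid X_{T+1})|=O(s_T)$. These bounds hold for all leaves at once. Averaging over trees, and using that $M$ is arbitrary, we conclude that
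$$\zeta_T:=\sup_z|\widehat F(z)-F(z\mid X_{T+1})|\to0\quad\text{in probability}.$$

Inequality (11) also shows that a box containing $X_{T+1}$, with aspect ratio at most two and longest side $s\ge M^2h$, holds at least $cTs^w$ windows. For large $M$, this is at least $k$. So the nearest-neighbor radius is at most $M^2h\to0$, and that rule is regular with $\kappa=2$. When $w=1$, the same bound forces leaves of size at most $k_T'=o(T)$ to shrink.

**Step 4: coverage.** By continuity of $F$,
$$|F(\widehat Q(p)\mid X_{T+1})-p|\le\zeta_T\qquad\text{for all }p\in[0,1].$$
Hence $\widehat Q$ approaches the true conditional quantile function uniformly, in probability.

For the equal-tailed interval, put $\beta^*\equiv\alpha/2$. For the width-minimizing interval, uniform convergence and uniqueness of the minimizer give $\hat\beta-\beta^*(X_{T+1})\to0$ in probability. In both cases, $\{e_{T+1}\in\widehat C_T\}$ differs with probability $o(1)$ from the event
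$$\{\beta^*(X_{T+1})\le U_{T+1}\le1-\alpha+\beta^*(X_{T+1})\}.$$
This event has conditional probability exactly $1-\alpha$ given $X_{T+1}$, which proves (1). ∎

### A.7 Proof of Corollary 1

For part 1, suppose first that $\liminf\log k_T/\log T>0$. For a strongly mixing process, take $a(t)=\alpha_{\rm m}(t)+1/t$. Then $A(T)=o(\log T)$, and Theorem 3 applies.

Otherwise, choose $t_j$ with
$$t_{j+1}\ge4t_j,\qquad\log t_j\ge j^2,\qquad\log k_{t_j}\le j^{-2}\log t_j.$$
Set $t_0=0$ and $a(t)=1/j$ for $t_{j-1}<t\le t_j$. Then $A(t_j)\ge(\log t_j)/j\to\infty$, and $a$ is a slow rate with $C_a=2$. Since $\log k_{t_j}/A(t_j)\to0$, Theorem 2 with $\delta<1-\alpha$ gives a strongly mixing process that violates (1).

For part 2, any positive multiple of $(\log(t+1))^{-p}$ is a slow rate with $A(T)\asymp(\log T)^{1-p}$. Apply Theorem 3 when $q>1-p$, and Theorem 2 when $q<1-p$. ∎
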